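# Bernoulli Counts and Hermitian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** If a determinantal process has a Hermitian kernel, then the number of its points in any compact set is a sum of independent Bernoulli variables. We prove a converse. Consider a determinantal process on a connected open subset of $\mathbb R^d$, $d\ge2$, with a continuous kernel and a two-point intensity that is positive off the diagonal. Its counts are all Bernoulli sums if and only if the kernel is conjugate to a Hermitian one. When the kernel is $C^2$ and the repulsion is quadratic at some point, negative correlation under all Palm measures already gives the same conclusion. On an interval, under two nondegeneracy assumptions, exactly one further class of kernels occurs. We extend the Macchi–Soshnikov existence criterion to this class, and obtain a stationary process that has Bernoulli counts but no Hermitian kernel.

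## 1. Introduction

The determinantal processes introduced by Macchi [15] describe fermions, and their kernels are Hermitian. Many processes found since, in random tilings, nonintersecting paths and biorthogonal ensembles, come with kernels that are not; see Borodin [3]. Much of the general theory covers only the first kind. Hough, Krishnapur, Peres and Virág [9, Theorem 7] organized that theory around the following fact, which also appears in Shirai and Takahashi [18].

> *If the kernel is Hermitian, the number of points in every compact set is distributed as a sum of independent Bernoulli random variables.*

The conclusion concerns the laws of single counts and does not mention a kernel. We ask how much of the hypothesis can be recovered from it. For one set the answer is very little, since it only matters that one operator has real spectrum (compare Poinas [17]). For all sets together, and under the assumptions stated below, the answer is this:

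> *In two or more dimensions, Bernoulli counts force the kernel to be Hermitian up to conjugation. On the line they have exactly one other source, a weak form of total positivity.*

Let $\Lambda$ be a connected open subset of $\mathbb R^d$, and let $\mu$ be a nonatomic Radon measure on $\Lambda$ with full support. Let $K:\Lambda^2\to\mathbb C$ be continuous. For lists of points $I,J$ of equal length, write
$$[I\,|\,J]=\det\big(K(x,y)\big)_{x\in I,\,y\in J},\qquad \rho(S)=[S\,|\,S],\qquad\rho(\emptyset)=1 .$$
A point process $\mathcal X$ is **determinantal** with kernel $K$ if its joint intensities with respect to $\mu$ are the functions $\rho(x_1,\dots,x_k)$. No symmetry of $K$ is assumed.

**Definition 1.** The process $\mathcal X$ has **Bernoulli counts** if, for every compact $D\subset\Lambda$, the count $\mathcal X(D)$ is distributed as a finite or countable sum of independent Bernoulli variables. A kernel is **conjugate** to $K$ if it equals $g(x)K(x,y)/g(y)$ for a nowhere vanishing function $g$.

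Conjugate kernels have the same joint intensities. When $\rho(S)>0$, conditioning on points at $S$ gives the **Palm kernel** $K^S(x,y)=[S,x\,|\,S,y]/\rho(S)$. Sylvester's identity reads
$$\rho(S,x)\rho(S,y)-\rho(S)\rho(S,x,y)=[S,x\,|\,S,y]\,[S,y\,|\,S,x].\tag{1}$$

**Definition 2.** The kernel $K$ is **repulsive** if $\rho(S)\ge0$ and (1) is non-negative for all finite $S$ and all $x,y$. In words, any two locations are nonpositively correlated under every Palm measure.

Our first two theorems concern dimensions two and higher.

**Theorem 3.** *Let $d\ge2$ and let $\mathcal X$ be determinantal with a continuous kernel $K$. Assume that $\rho(x,y)>0$ whenever $x\ne y$. Then $\mathcal X$ has Bernoulli counts if and only if $K$ is conjugate to a Hermitian kernel.*

**Theorem 4.** *Under the assumptions of Theorem 3, suppose also that $K$ is $C^2$, and that for some $o\in\Lambda$ and $c>0$ we have $\rho(x,o)\ge c|x-o|^2$ for $x$ near $o$. Then $K$ is repulsive if and only if it is conjugate to a Hermitian kernel.*

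**Remark 5.** In the setting of Theorem 3, the laws of single counts therefore imply the whole structure described in [9], including the representation on compact sets as a mixture of projection processes. Theorem 4 has no counterpart for matrices. A repulsive matrix may even have eigenvalues in the left half-plane; see Holtz [8].

**Definition 6.** A real continuous kernel on an interval is **oscillating** if $\rho(S)>0$ for every finite set $S$, and if for all $n\ge1$ and $x_0<x_1<\dots<x_n$,
$$[x_0,\dots,x_{n-1}\,|\,x_1,\dots,x_n]\ge0,\qquad [x_1,\dots,x_n\,|\,x_0,\dots,x_{n-1}]\ge0.\tag{2}$$

Every continuous, strictly totally positive kernel is oscillating.

**Theorem 7.** *Let $\mathcal X$ be determinantal on an open interval $\Lambda$, with a continuous kernel $K$. Assume that for every finite set $S$,*

1. *$\rho(S)>0$, and*
2. *the expression (1) is nonzero for a dense set of pairs $(x,y)$.*

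*Then $\mathcal X$ has Bernoulli counts if and only if $K$ is conjugate to a Hermitian kernel or to an oscillating kernel.*

For real analytic $K$ the second assumption follows from the first, since (1) is positive when $x=y\notin S$.

Macchi [15] and Soshnikov [19] determined which Hermitian kernels define a process, and Lytvynov [14] treated $J$-Hermitian kernels. The Hermitian criterion also holds for our second class.

**Theorem 8.** *Let $K$ be an oscillating kernel. For compact $D$, the nonzero eigenvalues $\lambda_k^D$ of $K$ on $L^2(D,\mu)$ are positive and summable. A determinantal process with kernel $K$ exists if and only if $\lambda_k^D\le1$ for all $k$ and $D$. In that case $\mathcal X(D)$ is distributed as a sum of independent $\mathrm{Bernoulli}(\lambda_k^D)$ variables.*

Theorems 3 and 7 come from a result that involves no topology.

**Definition 9.** Let $K$ be a kernel on an arbitrary set $\Lambda$.

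- $K$ is a **Bernoulli kernel** if, for every finite $F\subset\Lambda$ and all weights $w_x>0$, the matrix $(w_xK(x,y))_{x,y\in F}$ has only non-negative real eigenvalues.
- $K$ is **linked** if, for every ordered partition $(X,Y)$ of $\Lambda$, the block $K(X,Y)$ has rank at least $\min(2,|X|,|Y|)$.
- Three distinct points form an **acute triple** for a real kernel $M$ if the nine entries of $M$ on them are nonzero and, for all six labelings,
$$q(z;x,y):=\frac{M(x,z)M(z,y)}{M(z,z)M(x,y)}<1 .$$

Since $M^z(x,y)=(1-q(z;x,y))M(x,y)$, acuteness says that conditioning on any one of the three points preserves the signs of the entries joining the other two. For $M(x,y)=e^{-|x-y|^2}$, the acute triples are the acute triangles.

**Theorem 10.** *A linked Bernoulli kernel is conjugate either to a Hermitian kernel, or to a real kernel none of whose Palm kernels $K^S$ (including $S=\emptyset$) has an acute triple.*

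**Remark 11.** The closest earlier result we know is due to Al Ahmadieh and Vinzant [1]. For finite matrices, they obtain a Hermitian representation when the multivariate generating polynomial is real stable. That is the strongly Rayleigh property of Borcea, Brändén and Liggett [2], a much stronger hypothesis than ours.

Matrices whose spectrum stays positive under positive diagonal scaling are discussed in Kushel [12]. Sufficient conditions go back to Gantmacher and Krein [5] and Kotelyanskii [11], and Lemma 23 below is a version of Kotelyanskii's theorem. The rank condition in Definition 9, and the use of generic diagonal perturbations to remove zero entries, come from Hartfiel and Loewy [6]. The picture behind Proposition 20 is also familiar: an asymmetric perturbation opens a conical crossing of eigenvalues into a region of complex spectrum [10].

## 2. Bernoulli kernels

Two examples show why Theorem 3 needs its hypotheses. Both rely on Section 4.

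**Example 12 (The Gumbel kernel).** On $\mathbb R$ with Lebesgue measure, let
$$K(x,y)=c\exp\big(x-y-e^{x-y}\big),\qquad0<c\le1 .$$
This is conjugate to $ce^{uv}$, where $u=e^x$ and $v=-e^{-y}$ are increasing, so it is strictly totally positive. It acts by convolution with a positive function of integral $c$, so its norm is at most $1$. Theorem 8 gives a stationary determinantal process with Bernoulli counts.

For any kernel and three points labeled $1,2,3$, put
$$G=K_{12}K_{23}K_{31},\qquad G'=K_{21}K_{32}K_{13}.\tag{3}$$
Both $G+G'$ and $GG'$ are polynomials in the joint intensities, and hence so is $(G-G')^2$. For a Hermitian kernel $(G-G')^2\le0$. Here, at the points $0,\log2,\log4$, we have $G=c^3e^{-5}$ and $G'=c^3e^{-17/4}$. Thus $(G-G')^2>0$ on an open set, and the process has no Hermitian kernel.

**Example 13 (A process in a strip).** Give each point of the last process an independent uniform mark in $(0,1)$. The result is determinantal on $\mathbb R\times(0,1)$, with a kernel depending only on first coordinates. It has no Hermitian kernel, and it has Bernoulli counts by Lemma 24. Here $\rho(x,y)=0$ for points on the same vertical line.

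### *Generating functions and tilts*

For a finitely supported function $h$ on $\Lambda$, viewed also as a diagonal matrix, let
$$p(h)=\det(I+hK)=\sum_S\rho(S)h^S,\qquad h^S=\prod_{x\in S}h_x .$$
Then $K$ is a Bernoulli kernel exactly when $t\mapsto p(tw)$ has only negative real zeros for every finitely supported $w\ge0$.

For continuous $K$ and a finite measure $\nu$ of compact support, define the Fredholm determinant
$$\Phi_\nu(t)=\sum_{k\ge0}\frac{t^k}{k!}\int\rho(x_1,\dots,x_k)\,d\nu^k .$$
Hadamard's bound $|\rho(x_1,\dots,x_k)|\le C^kk^{k/2}$ shows that $\Phi_\nu$ is entire. It also shows that weak convergence of measures on a fixed compact set gives locally uniform convergence of $\Phi_\nu$. For $\nu=\sum w_x\delta_x$ we have $\Phi_\nu(t)=p(tw)$. For $\nu=\mu|_D$ we have $\Phi_\nu(t)=\mathbf E(1+t)^{\mathcal X(D)}$, whenever the process exists.

**Lemma 14.** *If a determinantal process with a continuous kernel $K$ has Bernoulli counts, then $K$ is a Bernoulli kernel.*

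*Proof.* Since $\mu$ is nonatomic with full support, there are compact sets $D_\varepsilon$, contained in a fixed compact set, such that $\varepsilon^{-1}\mu|_{D_\varepsilon}\to\sum w_x\delta_x$. The functions $\mathbf E(1+t/\varepsilon)^{\mathcal X(D_\varepsilon)}$ have only negative zeros and converge to $p(tw)$. Apply Hurwitz's theorem. $\square$

In the rest of this section $\Lambda$ is an arbitrary set. For real $h$ with finite support $F$ and $p(h)\ne0$, define the **tilt**
$$K_h(x,y)=K(x,y)-K(x,F)\,h\,\big(I+K(F,F)h\big)^{-1}K(F,y).$$
On any finite set containing $F$, this is the matrix $K(I+hK)^{-1}$. Consequently
$$(K_h)_{h'}=K_{h+h'},\qquad p(h+h')=p(h)\det(I+h'K_h).\tag{4}$$
The Schur complement formula gives
$$\det K_h(I,J)=\frac1{p(h)}\sum_{S\subset F}h^S\,[S,I\,|\,S,J].\tag{5}$$
In particular, if $K$ has real principal minors, so do its tilts.

**Lemma 15.** *Palm kernels of a Bernoulli kernel are Bernoulli kernels. Every Bernoulli kernel is repulsive.*

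*Proof.* Each $\rho(S)$ is a product of non-negative eigenvalues. Suppose $\rho(S)>0$, and let $w\ge0$ be supported off $S$. For $t\ne0$,
$$(tR)^{-|S|}\,p(tR\mathbf 1_S+tw)\longrightarrow\rho(S)\det(I+twK^S)\qquad(R\to\infty).$$
Hurwitz's theorem proves the first claim, since $K^S$ vanishes when either argument lies in $S$.

For a $2\times2$ Bernoulli matrix $M$, the discriminant $(w_1M_{11}-w_2M_{22})^2+4w_1w_2M_{12}M_{21}$ is non-negative. Dividing by $w_1w_2$ and taking the infimum over $w$ gives $M_{12}M_{21}\ge0$. Applied to $K^S$, this shows that (1) is non-negative when $\rho(S)>0$. When $\rho(S)=0$, the left side of (1) is clearly non-negative. $\square$

### *From one triple to the whole space*

We use the following determinantal form of the Frobenius–König theorem.

**Fact 16 (Hartfiel and Loewy [7]; see also [16, §4.2]).** Add distinct indeterminates to some entries of a complex $n\times n$ matrix. If the determinant vanishes identically, then there is a submatrix with rows $P$ and columns $Q$ that contains no indeterminate and has rank at most $|P|+|Q|-n-1$.

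**Lemma 17.** *Let $K$ be linked, and let $I,J$ be disjoint sets with $|I|=|J|=k\in\{1,2\}$. Then for all sufficiently large finite $F$, the minor $\det K_h(I,J)$ is a nonzero rational function of $h\in\mathbb R^F$.*

*Proof.* By (5), we need one set $S$ with $[S,I\,|\,S,J]\ne0$. Suppose there is none, and take a finite set $R$ disjoint from $I\cup J$. Add an indeterminate to each entry $(r,r)$, $r\in R$, of $K(R\cup I,R\cup J)$. The determinant vanishes identically. By Fact 16 there are disjoint sets $P\subset R\cup I$ and $Q\subset R\cup J$ with
$$\operatorname{rank}K(P,Q)\le|P|+|Q|-|R|-k-1 .$$
Enlarge $(P,Q)$ to a partition of $R\cup I\cup J$ with $I\subset P$ and $J\subset Q$. Each added point raises the rank by at most one, so the resulting rank is at most $k-1$.

As $R$ was arbitrary, compactness of $\{0,1\}^\Lambda$ gives a partition $(X,Y)$ of $\Lambda$ with $I\subset X$, $J\subset Y$ and $\operatorname{rank}K(X,Y)\le k-1$. This contradicts the assumption that $K$ is linked. $\square$

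Call a triple of distinct points **balanced** if its cyclic products (3) satisfy $G=\overline{G'}$ for *every tilt* of $K$. This property is unaffected by reordering the triple or conjugating $K$.

**Proposition 18.** *Let $K$ be linked and repulsive. If some triple is balanced, then $K$ is conjugate to a Hermitian kernel. If no triple is balanced, then $K$ is conjugate to a real kernel.*

*Proof.* Suppose $\{1,2,3\}$ is balanced, and let $4$ be any other point. We show that $\{1,2,4\}$ is balanced.

Take $F$ large and $h\in\mathbb R^F$ generic, and let $L=K_h$. By Lemma 17, the off-diagonal entries of $L$ on the four points are nonzero. So are its $2\times2$ minors on these points with disjoint rows and columns. Put
$$r_{ij}=L_{i4}L_{4j}/L_{ij}\qquad(1\le i\ne j\le3).$$
For small real $\tau$, the kernel $L-\tau L(\cdot,4)L(4,\cdot)$ is again a tilt, with entries $L_{ij}(1-\tau r_{ij})$. Since $\{1,2,3\}$ is balanced, comparing polynomials in $\tau$ gives the equality of multisets
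$$\{r_{12},r_{23},r_{31}\}=\{\overline r_{21},\overline r_{32},\overline r_{13}\}.\tag{6}$$

Tilts have real principal minors, so $L_{12}L_{21}(1-\tau r_{12})(1-\tau r_{21})$ is real. Thus either $r_{21}=\overline r_{12}$, or both numbers are real. In the latter case, (6) shows that $r_{12}$ equals one of $r_{21},r_{32},r_{13}$. The equality $r_{12}=r_{32}$ would make the minor with rows $1,3$ and columns $2,4$ vanish. The equality $r_{12}=r_{13}$ would do the same for rows $1,4$ and columns $2,3$. Hence $r_{21}=\overline r_{12}$ in all cases. Multiplying by the real number $L_{12}L_{21}$ gives
$$L_{12}L_{24}L_{41}=\overline{L_{21}L_{42}L_{14}} .$$
By continuity this holds for every tilt. Replacing one point at a time, we find that all triples are balanced.

Now consider a cycle of distinct points $x_1,\dots,x_m$. For a generic tilt $L$ with $F$ large, the product of $L$ around the cycle equals the product over the triangles $(x_1,x_i,x_{i+1})$, divided by the nonzero real numbers $L(x_1,x_i)L(x_i,x_1)$, $3\le i<m$. So reversing the cycle conjugates its product. Letting $h\to0$, the same holds for $K$.

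Since $K$ is linked, the directed graph of its nonzero entries is strongly connected. Every edge therefore lies on a cycle with nonzero product, and so its reverse is an edge too. On edges, the ratio
$$K(x,y)\big/\overline{K(y,x)}=K(x,y)K(y,x)\big/|K(y,x)|^2$$
is positive, and its product around any cycle is $1$. Hence it equals $g(y)^2/g(x)^2$ for a positive function $g$, and $g(x)K(x,y)/g(y)$ is Hermitian.

Finally, suppose no triple is balanced. For any triple and any tilt, $G+G'$ and $GG'$ are real, so
$$(\overline G-G)(\overline G-G')=0 .$$
For large $F$ the second factor is a nonzero rational function of $h$. Thus $G$ is always real. The same triangulation shows that all products of $K$ around cycles, and hence around closed walks, are real.

Fix a point $o$. Let $g(x)$ and $g'(x)$ be nonzero products of $K$ along paths from $o$ to $x$ and from $x$ to $o$. Both $g(x)K(x,y)g'(y)$ and $g(y)g'(y)$ are real, and so is their quotient $g(x)K(x,y)/g(y)$. $\square$

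### *Double roots*

It remains to find a balanced triple.

**Lemma 19.** *Let $K$ be a Bernoulli kernel and let $h\in(-\infty,0)^F$. If $t\mapsto p(th)$ has a multiple zero at $t=1$, then $\partial p/\partial h_x$ vanishes at $h$ for every $x\in F$.*

*Proof.* Write $p_x=\partial p/\partial h_x$. For small real $\varepsilon$, the polynomial
$$p\big(t(h+\varepsilon\mathbf 1_x)\big)=p(th)+\varepsilon t\,p_x(th)$$
has only real zeros. If $p_x(h)\ne0$, then $p(th)/(t\,p_x(th))$ is analytic at $1$ and has a zero of finite order at least two there. Such a function takes arbitrarily small real values at non-real points near $1$, a contradiction. $\square$

**Proposition 20.** *Let $K$ be a real Bernoulli kernel and let $\rho(S)>0$. A triple that is acute for $K^S$ is balanced for $K$.*

*Proof.* Label the triple $1,2,3$ and fix a finite set $F\supset S$. For $h\in(-\infty,0)^F$, let $M=M(h)$ be the matrix of $K_h$ on the triple, and let $\dot M=\frac d{dt}M(th)|_{t=1}$. We consider the limit
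$$h_x\to-\infty\quad(x\in S),\qquad h_x\to0\quad(x\in F\setminus S).\tag{7}$$
By (5), $M$ is a smooth function of the variables $1/h_x$ $(x\in S)$ and $h_x$ $(x\notin S)$ near the origin. So in this limit $M$ tends to the matrix of $K^S$, and $\dot M\to0$.

Put additional weights $h'_i=-1/u_i$ on the three points, with $u_i>0$ to be chosen. Write $U=\operatorname{diag}(u_1,u_2,u_3)$ and $Y=M-U$. By (4),
$$p\big(t(h+h')\big)=p(th)\,t^3h'_1h'_2h'_3\,\det\big(M(th)-U/t\big).\tag{8}$$
This has a multiple zero at $t=1$ if
$$\det Y=0,\qquad\operatorname{tr}\big(\operatorname{adj}(Y)(U+\dot M)\big)=0.\tag{9}$$

Choose $u_1=M_{11}(1-q(1;2,3))$ and $u_2=M_{22}(1-q(2;1,3))$. These are positive near the limit (7), by acuteness. Then
$$Y_{11}=M_{21}M_{13}/M_{23},\qquad Y_{22}=M_{12}M_{23}/M_{13},$$
and the first two rows of $Y$ are proportional. Hence $\det Y=0$ for every value of $s=Y_{33}$. The three diagonal cofactors of $Y$ are
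$$Y_{22}(s-a),\qquad Y_{11}(s-b),\qquad0,$$
where
$$a=\frac{M_{13}M_{32}}{M_{12}}=M_{33}\,q(3;1,2),\qquad b=\frac{M_{23}M_{31}}{M_{21}}=M_{33}\,q(3;2,1).$$
The second equation in (9) becomes
$$u_1Y_{22}(s-a)+u_2Y_{11}(s-b)+\operatorname{tr}\big(\operatorname{adj}(Y)\dot M\big)=0,\tag{10}$$
which is affine in $s$.

In the limit (7) the last term disappears, and $Y_{11}Y_{22}=M_{12}M_{21}>0$ by Lemma 15. So the limiting equation has nonzero slope. Its solution is a weighted average of $a$ and $b$, and is therefore less than $M_{33}$. Thus for all $h$ near the limit, (10) has a solution with $u_3=M_{33}-s>0$.

Apply Lemma 19 at $h+h'$. By (8), the derivatives of $p$ in the weights at $1$ and $2$ are nonzero multiples of the first two cofactors. Hence $s=a=b$, which says that
$$M_{12}M_{23}M_{31}=M_{21}M_{32}M_{13}.$$
This rational identity holds on an open subset of $\mathbb R^F$, so it holds for every tilt supported in $F$. As $F$ was arbitrary, the triple is balanced. $\square$

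*Proof of Theorem 10.* The kernel is repulsive by Lemma 15. If it is not conjugate to a Hermitian kernel, then by Proposition 18 it has no balanced triple and is conjugate to a real kernel. Proposition 20 then excludes acute triples. $\square$

The same calculation settles a boundary case that we need below.

**Lemma 21.** *Let $M$ be a real $3\times3$ Bernoulli matrix with unit diagonal, and suppose that $s_{ij}:=M_{ij}M_{ji}>0$ for $i\ne j$. If its cyclic products satisfy $G,G'\le\min s_{ij}$, then $G=G'$.*

*Proof.* Otherwise, relabel so that $G<G'$. If some $s_{ij}$ exceeds $G'$, rotate the labels so that $s_{23}>G'$. Repeat the last proof with $F=\emptyset$ and $\dot M=0$. Now
$$u_1=1-G'/s_{23}>0,\qquad u_2=1-G/s_{13}>0,\qquad b=G/s_{12}<a=G'/s_{12}\le1 .$$
The solution of (10) lies strictly between $b$ and $a$, so $u_3>0$. Lemma 19 gives $a=b$, a contradiction.

If instead all $s_{ij}$ equal $G'$, then $GG'=G'^3$. The characteristic polynomial of $M-I$ is $\lambda^3-3G'\lambda-(G+G')$. Its discriminant is $-27(G-G')^2<0$, again a contradiction. $\square$

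## 3. Processes in two or more dimensions

For continuous kernels, linkedness follows from the topology of $\Lambda$.

**Lemma 22.** *Let $K$ be continuous on $\Lambda$, with $\rho(x)>0$ for all $x$ and $\rho(x,y)>0$ for $x\ne y$. If $K$ is not linked, then there is a point $z$ such that $\Lambda\setminus\{z\}$ is disconnected and $K^z$ vanishes on a nonempty open subset of $\Lambda^2$.*

*Proof.* Take a partition $(X,Y)$ violating the rank condition, and let $Z=\overline X\cap\overline Y$, with closures taken in $\Lambda$. The set $Z$ is nonempty because $\Lambda$ is connected. By continuity,
$$\operatorname{rank}K(X,Y)=\operatorname{rank}K(\overline X,\overline Y)\ge\operatorname{rank}K(Z,Z)\ge\min(2,|Z|).$$
So $Z$ is a single point $z$, the rank is one, and $|X|,|Y|\ge2$. The sets $X\setminus\{z\}$ and $Y\setminus\{z\}$ are then nonempty and open, and $K^z$ vanishes on their product. $\square$

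*Proof of Theorem 3.* Suppose $g(x)K(x,y)/g(y)$ is Hermitian. We may replace $g$ by $|g|$. We have $K(x,x)>0$, and $g(x)^2/g(y)^2=\overline{K(y,x)}/K(x,y)$ near the diagonal, so $g$ is continuous. The Hermitian kernel is thus continuous and non-negative definite, and is locally trace class by Mercer's theorem. Bernoulli counts follow from [9, Theorem 7].

Conversely, suppose $\mathcal X$ has Bernoulli counts. By Lemmas 14 and 15, $K$ is a repulsive Bernoulli kernel. In particular $\rho(x)\rho(y)\ge\rho(x,y)>0$ for $x\ne y$. Removing a point does not disconnect $\Lambda$, so $K$ is linked by Lemma 22. By Theorem 10, it suffices to assume that $K$ is conjugate to a real kernel and to find an acute triple.

Take a ball $B$ so small that $K$ does not vanish on $B^2$. For distinct $x_1,x_2,x_3\in B$, let
$$s_{ij}=\frac{K(x_i,x_j)K(x_j,x_i)}{K(x_i,x_i)K(x_j,x_j)}\in(0,1).$$
In the space of such ordered triples, consider the three closed sets
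$$\{s_{12}\le s_{13}s_{23}\},\qquad\{s_{13}\le s_{12}s_{23}\},\qquad\{s_{23}\le s_{12}s_{13}\}.$$
They are pairwise disjoint, because each specifies which $s_{ij}$ is strictly smallest. Relabeling permutes them, so they are all empty or all nonempty. The space of ordered triples of distinct points in $B$ is connected, since $d\ge2$. Hence some triple lies in none of the three sets.

Scale the real matrix of this triple to have unit diagonal. It is still a Bernoulli matrix, and its cyclic products satisfy
$$GG'=s_{12}s_{13}s_{23}<s_{ij}^2\qquad\text{for all }i\ne j .$$
Its six numbers $q$ are $G/s_{ij}$ and $G'/s_{ij}$. Repulsion, with $S$ the third point, gives $(s_{ij}-G)(s_{ij}-G')\ge0$. Together these inequalities force $G,G'\le\min s_{ij}$. By Lemma 21 we have $G=G'$, and so $|G|<\min s_{ij}$. The triple is acute. $\square$

### *Smooth kernels*

For smooth kernels, the sign condition in Definition 2 can replace the double root argument.

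*Proof of Theorem 4.* A kernel conjugate to a Hermitian one is repulsive by (1). Conversely, let $K$ be repulsive. It is linked by Lemma 22. By Proposition 18, we may assume that $K$ is conjugate to a real kernel $\widetilde K$, and it suffices to find a balanced triple.

On a small ball $B$ around $o$, conjugate $\widetilde K$ further by the real function $1/\widetilde K(x,o)$, leaving points outside $B$ unchanged. On $B$, the total conjugating function is then a constant multiple of $1/K(x,o)$. So we may assume that $K$ is real, is positive on $B^2$, and is $C^2$ in those of its arguments that lie in $B$.

For $z\in B$ and finite $S$, define a real bilinear form on $\mathbb R^d$ by
$$C_S(\xi,\eta)=\lim_{t\to0}t^{-2}\,[S,z,z+t\xi\,|\,S,z,z+t\eta].$$
By (1), $C_S(\xi,\eta)C_S(\eta,\xi)\ge0$. We claim that $C_S$ is symmetric. Its symmetric part $P$ and antisymmetric part $A$ satisfy $|A|\le|P|$ pointwise. If $P(\eta,\eta)\ne0$, then the linear form $A(\cdot,\eta)$ is a multiple of $P(\cdot,\eta)$ and vanishes at $\eta$, so it is zero. Such $\eta$ are dense unless $P=0$. In either case $A=0$. By (5), the corresponding forms of every tilt are symmetric as well.

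Fix a finite set $F$, and let $L=K_h$ with $h\in\mathbb R^F$ small. After shrinking $B$, the function $\ell=\log L$ is defined on $B^2$. Write $\nabla_1,\nabla_2$ for gradients in its two arguments.

Symmetry of $C_\emptyset$ for $L$ says that the matrix $\nabla_1\nabla_2\ell(z,z)$ is symmetric. Thus the vector field $\nabla_1\ell(z,z)-\nabla_2\ell(z,z)$ is curl-free, and equals $\nabla\varphi(z)$ for some function $\varphi$ on $B$.

Next take $S=\{y\}$ with $y\in B$. Forming the Schur complement at $z$ gives
$$C_{\{y\}}(\xi,\eta)=L^z(y,y)\,C_\emptyset(\xi,\eta)-L(z,z)L(z,y)L(y,z)\,(a\cdot\xi)(b\cdot\eta),$$
where
$$a=\nabla_1\ell(z,y)-\nabla_1\ell(z,z),\qquad b=\nabla_2\ell(y,z)-\nabla_2\ell(z,z).$$
Therefore $a$ and $b$ are linearly dependent. Define a symmetric function $\delta$ and an antisymmetric function $\tau$ by
$$\delta(x,y)=\ell(x,x)+\ell(y,y)-\ell(x,y)-\ell(y,x),$$
$$\tau(x,y)=\ell(x,y)-\ell(y,x)-\varphi(x)+\varphi(y).$$
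Then $\nabla_1\delta(z,y)=-(a+b)$ and $\nabla_1\tau(z,y)=a-b$. So *$\tau(\cdot,y)$ is constant on every connected regular level set of $\delta(\cdot,y)$.*

Both $\delta$ and its gradient vanish on the diagonal. When $h=0$, we have $\delta(x,y)=-\log\big(1-\frac{\rho(x,y)}{\rho(x)\rho(y)}\big)$, so its Hessian in $x$ is positive definite at $(o,o)$. Change coordinates linearly to make this Hessian $2I$. We can then choose a smaller ball $B$, independent of $F$, such that for small $h$ the Hessian in $x$ lies between $1.8I$ and $2.2I$ on $B^2$. Then $\delta(\cdot,y)$ has positive derivative along rays from $y$, and
$$0.9|x-y|^2\le\delta(x,y)\le1.1|x-y|^2 .$$

Take $x\ne y$ in the concentric ball $B'$ with one tenth the radius, and let $r=\delta(x,y)$. The level set $\{\delta(\cdot,y)=r\}$ is a regular star-shaped sphere in $B$, and it is connected since $d\ge2$. On it, $\delta(\cdot,x)$ vanishes at $x$ and exceeds $r$ at the point opposite $x$. So there is a point $v$ with $\delta(v,x)=\delta(v,y)=r$. The level sets of value $r$ around $v$ and $x$ are also such spheres in $B$. Using the spheres around $y$, $v$ and $x$ in turn, we get
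$$\tau(x,y)=\tau(v,y)=-\tau(y,v)=-\tau(x,v)=\tau(v,x)=\tau(y,x).$$
Hence $\tau=0$ on $B'\times B'$.

Summing $\tau$ around any triple in $B'$ gives $G=G'$ for $K_h$. This holds for all small $h$, and hence, being a rational identity, for every tilt supported in $F$. The triple is balanced. $\square$

## 4. Processes on the line

We first show that oscillating kernels have the claimed properties, and then that there are no further examples.

**Lemma 23.** *An oscillating kernel is a Bernoulli kernel.*

*Proof.* Let $x_1<\dots<x_n$ and $A=(w_iK(x_i,x_j))$. By inserting extra points, whose weights will tend to zero, we may assume that $A_{i,i+1}$ and $A_{i+1,i}$ are positive.

Let $P_{i,j}(\lambda)$ be the monic characteristic polynomial of the block with indices $i,\dots,j$, and let $P_{i+1,i}=1$. For $i<j$, Sylvester's identity gives
$$P_{i,j-1}P_{i+1,j}-P_{i,j}P_{i+1,j-1}=g\,g',\tag{11}$$
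where
$$g(\lambda)=\sum_{S\subset\{i+1,\dots,j-1\}}\lambda^{j-i-1-|S|}\det A\big((i,S),(S,j)\big),$$
and $g'$ is the same expression for the transpose. By (2), all terms are non-negative for $\lambda>0$.

At least one term is nonzero. Indeed, take a shortest increasing path from $i$ to $j$ along nonzero entries, and let $S$ be its interior. The corresponding matrix is triangular with nonzero diagonal. The same applies to $g'$, so (11) is positive for $\lambda>0$.

We show by induction on $j-i$ that $P_{i,j}$ has simple positive roots, strictly interlaced by those of $P_{i,j-1}$ and by those of $P_{i+1,j}$. At the roots of $P_{i,j-1}$, the polynomial $P_{i+1,j-1}$ alternates in sign and is positive at the largest one. By (11), $P_{i,j}$ has the opposite signs there. This gives the required real roots and the first interlacing. The second interlacing is symmetric. The roots are positive because all principal minors are positive. $\square$

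**Lemma 24.** *If $K$ is oscillating and $\nu$ is a finite measure with compact support, then $\Phi_\nu(t)=\prod_k(1+\lambda_kt)$ with $\lambda_k>0$ and $\sum_k\lambda_k<\infty$.*

*Proof.* Approximate $\nu$ by finitely supported measures. By Lemma 23, $\Phi_\nu$ is a locally uniform limit of polynomials with negative zeros and constant term $1$. By the Laguerre–Pólya theorem [13, Chapter VIII], any such limit has the form
$$\Phi_\nu(t)=e^{\gamma t}\prod_k(1+\lambda_kt),\qquad\gamma\ge0,\quad\lambda_k>0,\quad\sum_k\lambda_k<\infty .$$
We must show that $\gamma=\gamma(\nu)=\lim_{t\to\infty}t^{-1}\log\Phi_\nu(t)$ is zero.

By Lemma 15, the ratio $\rho(S,x)/\rho(S)$ is nonincreasing in $S$. Hence $\rho(S\cup T)\le\rho(S)\rho(T)$ for disjoint $S$ and $T$. If $\nu_1,\dots,\nu_m$ are the restrictions of $\nu$ to the cells of a partition, it follows that $\Phi_\nu\le\prod_i\Phi_{\nu_i}$ on $(0,\infty)$. Thus $\gamma(\nu)\le\sum_i\gamma(\nu_i)$.

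Given $\varepsilon>0$, take cells so small that $\rho(x,y)\le\varepsilon\rho(x)\rho(y)$ within each. On one cell, write $\gamma_i=\gamma(\nu_i)$ and $m_i=\int\rho(x)\,d\nu_i$. The numbers $\lambda_k$ of that cell sum to $m_i-\gamma_i$, so
$$\varepsilon m_i^2\ge\Phi_{\nu_i}''(0)=m_i^2-\sum_k\lambda_k^2\ge m_i^2-(m_i-\gamma_i)^2\ge\gamma_im_i .$$
Therefore $\gamma(\nu)\le\varepsilon\int\rho(x)\,d\nu$, and $\gamma(\nu)=0$. $\square$

*Proof of Theorem 8.* Fix a compact set $D$. By Fredholm's theory, the numbers $\lambda_k$ in Lemma 24 for $\nu=\mu|_D$ are the nonzero eigenvalues $\lambda_k^D$.

**Necessity:** If the process exists, then
$$\mathbf E(1-t)^{\mathcal X(D)}=\prod_k(1-\lambda_k^Dt).$$
The left side is positive for $0\le t<1$, so all $\lambda_k^D\le1$. The same formula identifies the law of $\mathcal X(D)$.

**Sufficiency:** Let $\Phi^S$ be the Fredholm determinant of $K^S$ with respect to $\mu|_D$. We claim that $\Phi^S(-t)>0$ for $0\le t<1$ and every finite $S\subset D$. This is an eigenvalue monotonicity of the kind studied by Engel and Schneider [4].

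The claim holds for $S=\emptyset$. Assume it for $S$, and take $x\in D\setminus S$. Since $K^S$ is a continuous Bernoulli kernel, its Fredholm determinant with respect to $\mu|_D+c\,\delta_x$ has only real zeros for every $c>0$. At $-t$, this determinant equals
$$\Phi^S(-t)-ct\,K^S(x,x)\,\Phi^{S\cup\{x\}}(-t).\tag{12}$$
Suppose $\Phi^{S\cup\{x\}}(-t)$ has a first zero $t_0\in(0,1)$. Then
$$\psi(t)=t\,\Phi^{S\cup\{x\}}(-t)\big/\Phi^S(-t)$$
has a positive maximum inside $(0,t_0)$. By the open mapping theorem, $\psi$ takes a slightly larger real value at a nearby point, which cannot be real. That point is a zero of (12) for a suitable $c>0$. This contradiction proves the claim.

It follows that the functions
$$j(S)=\rho(S)\Phi^S(-1)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{D^k}\rho(S,y_1,\dots,y_k)\,d\mu^k$$
are non-negative. Binomial inversion, justified by Hadamard's bound, gives
$$\rho(S)=\sum_{k\ge0}\frac1{k!}\int_{D^k}j(S,y_1,\dots,y_k)\,d\mu^k .$$
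Taking $S=\emptyset$, we see that the densities $j/k!$ on $D^k$ have total mass one. They define a point process on $D$ with joint intensities $\rho$. Its counts have all exponential moments, so the joint intensities determine its law. These processes are therefore consistent as $D$ increases, and they define a process on $\Lambda$. $\square$

*Proof of Theorem 7.* Hermitian kernels give Bernoulli counts as in Theorem 3, and oscillating kernels do so by Theorem 8.

Conversely, suppose that $\mathcal X$ has Bernoulli counts and that $K$ is not conjugate to a Hermitian kernel. By Lemma 22 and the two assumptions, $K$ is linked. Lemma 14 and Theorem 10 show that the numbers $q$ of all Palm kernels are real, and that none of these kernels has an acute triple.

Fix $S$ and let $M=K^S$. Call a triple of distinct points outside $S$ *generic* if $M(x,y)M(y,x)$ and $M^z(x,y)M^z(y,x)$ are nonzero for every labeling. These products are then positive, by Lemma 15. By the second assumption, generic triples form a dense open set.

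A generic triple is not acute, so $q(z;x,y)>1$ for some labeling. Then $q(z;y,x)>1$ as well, by repulsion. In particular, both cyclic products are positive. By continuity,
$$M(x,y)M(y,z)M(z,x)\ge0\qquad\text{for all }x,y,z.\tag{13}$$

We claim that there is a continuous function $\chi_S$ of modulus one on $\Lambda\setminus S$ such that
$$K^S(x,y)=|K^S(x,y)|\,\chi_S(x)\overline{\chi_S(y)}.\tag{14}$$
By Baire's theorem there is a point $o\notin S$ for which $V=\{x:M(x,o)M(o,x)>0\}$ is dense. On $V$ put $\chi_S(x)=M(x,o)/|M(x,o)|$. Then (13) with $z=o$ gives (14) on $V^2$. Off $S$, the kernel $M$ does not vanish near the diagonal. So (14), with a fixed nearby $y\in V$, extends $\chi_S$ continuously to each point outside $S$. The claim follows by continuity.

Using $\chi_\emptyset$, conjugate $K$ to a continuous non-negative kernel. Now all Palm kernels are real, and each $\chi_S$ takes a constant value $\pm1$ on each component of $\Lambda\setminus S$. In particular, $K^S(x,y)\ge0$ when $x$ and $y$ lie in the same component.

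Next we show that $\chi_S$ changes sign at each $s\in S$. Let $T=S\setminus\{s\}$, and let $J$ be the component of $\Lambda\setminus T$ containing $s$. Take points $x<z<y$ in $J$ that are generic for $K^T$. Conditioning on $x$ leaves $z$ and $y$ in one component, so it does not change the signs of the entries joining them. The same holds for conditioning on $y$. Since the triple is not acute, we must have $K^{T\cup\{z\}}(x,y)<0$.

By continuity, $K^S(x,y)\le0$ whenever $x<s<y$ in $J$. These values are not all zero, by the second assumption. So $\chi_S$ changes sign at $s$.

Finally, let $x_0<\dots<x_n$ and $S=\{x_1,\dots,x_{n-1}\}$. Then
$$[x_0,\dots,x_{n-1}\,|\,x_1,\dots,x_n]=(-1)^{n-1}\rho(S)\,K^S(x_0,x_n)\ge0$$
by (14). The other inequality in (2) follows in the same way, so the kernel is oscillating. $\square$

### *Finite sets*

On a finite set, Theorem 10 gives a necessary condition for a linked matrix to be a Bernoulli matrix. We have not proved a matching sufficient condition there. On an interval, continuity turned the absence of acute triples into the inequalities (2), and that step has no finite counterpart.

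**Question 25.** Let $K$ be a real repulsive matrix with no vanishing minor. If none of its Palm kernels has an acute triple, must its eigenvalues be real?
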